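# SHARP THRESHOLDS FOR RECOVERING CLUSTERINGS FROM THEIR AVERAGE ASSOCIATION MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ clusterings of the same $n$ objects are to be combined. Many consensus methods first replace them by a single matrix, which records how often each pair of objects is clustered together. We ask how much of the input survives this step. We answer the question for the random perturbation model of Zhou, Dudeja and Amini, allowing several noise levels. Every object has a sharp threshold of order $n\log n$, given by a concave majorant of the label entropies. On the objects whose thresholds exceed $N$, the matrix determines all $N$ clusterings exactly. On the other objects, it carries asymptotically no information about any individual input. With a common noise level, the threshold is $n\log n/(4h)$, where $h$ is the entropy of one label. With unequal noise levels, objects can be forgotten in stages, the noisiest first.

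## 1 INTRODUCTION

Consensus clustering combines $N$ partitions of $n$ objects into one. Since cluster names are arbitrary, it is convenient to represent the $j$th partition by its association matrix $X_j$, whose $(i,i')$ entry indicates whether $i$ and $i'$ share a cluster. Zhou, Dudeja and Amini [1] call this *lifting*. Their algorithms, like many earlier ones [2], see the data only through

$$\bar X=\frac1N\sum_{j=1}^N X_j .$$

They show that, under a random perturbation model (RPM), $\bar X$ is enough to estimate the true partition at nearly the supervised rate.

Each $X_j$ determines its partition, but the average need not determine the ensemble. For example, take $n=N=4$ and the two ensembles

$$\{12|34,\ 13|24,\ 14|23,\ 1234\},\qquad \{1|234,\ 2|134,\ 3|124,\ 4|123\}.$$

Both put every pair together twice. Is such a loss typical, or *can the lift be undone?* The answer tells us when working with $\bar X$ discards nothing. It also tells us when publishing $\bar X$ discloses the individual clusterings.

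**Our contributions** We answer the question for the RPM and for its inhomogeneous version [1, Appendix E] with finitely many noise levels.

1. We assign an explicit threshold $N_i^*$ to each object and determine the entropy of $\bar X$ to first order (Sections 2.1 and 2.2).
2. We show that objects past their thresholds are hidden: $\bar X$ does not help to guess their labels in any given input (Section 2.2).
3. We show that on the objects below their thresholds, all inputs can be reconstructed without a single error (Section 3).

**Related work** For two clusters, our question is one of factoring a Gram matrix into binary components. This has been studied by Kueng and Tropp [3] and, for sparse factors, by Chen, Song, Tao and Zhang [4]. Slawski, Hein and Lutsik [5] treat an asymmetric version. Bresler, Guo, Polyanskiy and Yao [6] study the recovery of a random uniform hypergraph from its pairwise projection. The linear analogue of our problem is the coin-weighing problem of Erdős and Rényi [7]. Section 2.3 gives a closer comparison.

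## 2 INFORMATION IN THE LIFTED MATRIX

### 2.1 MODEL AND THRESHOLDS

Let $z^*\in[K]^n$ be the true labels, and put

$$\pi_i=(1-p_i)\delta_{z_i^*}+p_i\,\mathrm{Unif}([K]).$$

The ensemble is a matrix $A=(a_{ij})\in[K]^{n\times N}$ with independent entries $a_{ij}\sim\pi_i$. Its $j$th column defines the $j$th input partition. We write $a_i$ for row $i$ and $A_S$ for the rows in $S$. The RPM is the case $p_i\equiv p$. It also permutes the labels within each input, which changes neither the partitions nor $\bar X$.

**Assumption 1.** The number $K\ge2$ is fixed, and the $p_i$ lie in a fixed finite subset of $(0,1]$. Every *type* $(z_i^*,p_i)$ that occurs is shared by at least $\alpha n$ objects, for a fixed $\alpha>0$.

This assumption is in force throughout. Logarithms are natural, and $\mathsf H$ and $\mathsf I$ denote entropy and mutual information. Let $h_i=\mathsf H(\pi_i)$, and number the objects so that $h_1\le\dots\le h_n$.

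**Definition 1** (Thresholds). Take the least concave majorant of the points

$$\Big(h_1+\dots+h_k,\ \tfrac14k^2\log n\Big),\qquad k=0,\dots,n.$$

The threshold $N_i^*$ is its slope between the abscissas for $k=i-1$ and $k=i$.

Thus $N_1^*\ge\dots\ge N_n^*$, and

$$N_n^*=\min_{\emptyset\ne T\subseteq[n]}\frac{|T|(2n-|T|)\log n}{4\sum_{i\in T}h_i}.\tag{1}$$

Under the RPM, all thresholds equal $n\log n/(4h)$, where $h$ is the common entropy.

For a second example, take two equal groups with entropies $h<h'$. If $h'\le3h$, they share the threshold $n\log n/(2h+2h')$. If $h'>3h$, their thresholds separate into $n\log n/(8h)$ and $3n\log n/(8h')$. In that case, comparing the total entropy of the ensemble with the total capacity of $\bar X$ gives neither threshold.

### 2.2 ENTROPY AND HIDDEN OBJECTS

**Theorem 1** (Entropy). *If $N=O(n\log n)$, then*

$$\mathsf H(\bar X)=\sum_{i=1}^n h_i\min(N,N_i^*)+o(n^2\log n).$$

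The ensemble itself has entropy $N\sum_ih_i$. So each object contributes all of its entropy until its threshold is reached, and no more afterwards. The next result shows that it is then hidden.

**Corollary 1** (Hidden objects). *Fix $\varepsilon>0$ and suppose that $T=\{i:N\ge(1+\varepsilon)N_i^*\}$ is nonempty. For every input $j$,*

$$\mathsf I\big((a_{ij})_{i\in T}\,;\,\bar X,A_{T^c}\big)=o(n).$$

*Consider any list of $e^{o(n)}$ $K$-clusterings of $T$ computed from $(\bar X,A_{T^c})$. With probability $1-o(1)$, every member has misclassification rate at least*

$$\Big(1-\frac1K\Big)\frac1{|T|}\sum_{i\in T}p_i-o(1)$$

*against input $j$ restricted to $T$.*

Here the misclassification rate is the fraction of disagreements, minimized over label permutations. The bound is attained by guessing $z^*$.

### 2.3 LITERATURE COMPARISON

The uniqueness results in [3; 4; 5] concern linearly independent components, so they require $N\le n$. The semidefinite algorithm of [3] requires $N\le(1+\sqrt{8n-7})/2$. When $N$ is much larger than $n$, the matrix $\bar X$ has full rank, and its range says nothing about the inputs. Our results locate the exact limit in this regime, for every $K$ and for labels that are neither uniform nor identically distributed. In the simplest case, $K=2$ and $p=1$, the limit is $\frac14n\log_2n$. Unlike [3; 4], we do not give an efficient algorithm.

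In coin weighing [7], the design matrix is known. Here the rows that measure one object are themselves unknown, and under the RPM no row can be decoded first. We reuse the collision estimate of [7]. The additional ingredient is that uncertainty about the other rows shows up as entropy in the low-order digits of $N\bar X$.

## 3 EXACT RECONSTRUCTION

Below the thresholds, Theorem 1 still allows $e^{o(nN)}$ candidate ensembles. Our main result singles out the right one.

**Theorem 2** (Reconstruction). *Fix $\varepsilon\in(0,1)$ and let $S=\{i:N\le(1-\varepsilon)N_i^*\}$. There is a function of $\bar X$, depending on the types, which with probability $1-o(1)$ returns exactly the multiset of the $N$ input partitions restricted to $S$.*

Together with Corollary 1, this shows that (1) is the sharp threshold for undoing the lift.

Under the RPM with known $p<1$ and $N/\log n\to\infty$, the decoder need not be given $z^*$. Indeed, the within-cluster and between-cluster entries of $\mathbb E\bar X$ differ by $(1-p)^2$, so thresholding $\bar X$ finds the true partition, by Hoeffding's inequality. Hence, for such $N$ up to $(1-\varepsilon)n\log n/(4h)$, every aggregation rule that depends only on the multiset of partitions can be evaluated from $\bar X$ with high probability. This includes the misclassification barycenter from which [1] starts.

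## 4 CONCLUSION AND DISCUSSION

The average association matrix stores the input labels of each object without loss up to a sharp threshold, and then hides them. Two questions remain open.

**An efficient decoder.** Ours is an exhaustive search. We do not know whether polynomial time suffices near the thresholds.

**Small or numerous clusters.** The proofs use fixed $K$ and types of linear size. They do not cover growing $K$, or describe the window $N=(1+o(1))N_i^*$.

# Supplementary material

## A NOTATION AND PROPERTIES OF THE THRESHOLDS

Put $\ell=\frac12\log n$, $q=\min_ip_i/K$ and $G=G(A)=N\bar X$. Hamming distance is written $\mathrm{dist}$. Positive constants $c,C$ may depend on Assumption 1 and on $\varepsilon$.

A *weight* is a real array $w=(w_j(a))_{j\in[N],a\in[K]}$, and $|w|$ counts the $j$ with $w_j\neq0$. It is *balanced* if it is integral and $\sum_aw_j(a)=0$ for every $j$. Let $e_{j,a}$ be the unit weights, and put $e_y=\sum_je_{j,y_j}$ for $y\in[K]^N$. Define $(Aw)_i=\langle w,e_{a_i}\rangle$. Thus $Ae_y$ is the column that a new object with labels $y$ would add to $G$.

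Suppose that $w$ is balanced, $|w|=s\ge1$, and $y$ has independent coordinates with all masses at least $q$. Conditioning on all but one coordinate, and the Kolmogorov–Rogozin inequality [8], give

$$\max_x\mathbb P(\langle w,e_y\rangle=x)\le\min(1-q,\,C/\sqrt s)\le(s+1)^{-c}.\tag{2}$$

Let $d_i=h_iN_i^*/\ell$. By Definition 1,

$$d_1+\dots+d_k\ge k^2/2,\tag{3}$$

with equality at $k=n$ and at every *break point*, meaning every $k$ with $N_k^*>N_{k+1}^*$.

**Lemma 1.** *We have $d_1\le\dots\le d_n\le n$, $d_1\le n/2$ and $N_i^*\asymp n\ell$. Objects with equal noise levels have equal thresholds. Moreover, there is $t\in[0,1]^{n\times n}$ such that $t_{bi}+t_{ib}=1$, $\sum_it_{bi}=d_b$, and $t_{bi}$ is nonincreasing in $i$.*

*Proof.* Between break points, $d_i$ is proportional to $h_i$. At a break point $k$, (3) gives $d_k\le k-\frac12$ and $d_{k+1}\ge k+\frac12$. So $d$ is nondecreasing, and $h_k<h_{k+1}$ at each break point. Similarly $d_n\le n-\frac12$, and the mean of the $d_i$ is $n/2$. Every break point is at least $\alpha n$, so the chords forming the majorant have slopes of order $n\ell$.

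By Moon's extension of Landau's theorem [9], a nondecreasing sequence satisfying (3), with equality at $n$, is the sequence of row sums of some $t\in[0,1]^{n\times n}$ with $t_{bi}+t_{ib}=1$. Choose such a $t$ minimizing $\sum t_{bi}^2$.

Suppose that $i<i'$ and $t_{ib}>t_{i'b}$. Since $d_i\le d_{i'}$, some $b'$ has $t_{ib'}<t_{i'b'}$. The entries along the closed walk $i,b,i',b',i$ are positive and have average greater than $\frac12$. Decrease them by the same small amount and increase the reverse entries, ignoring loops. This preserves the row sums and lowers the sum of squares, a contradiction. ∎

## B PROOFS FOR SECTION 2

For a set $S$ of objects and $M$ inputs, let $G_{S,M}$ be the count matrix, and let $r(S,M)$ be the conditional entropy of their labels given $G_{S,M}$. For $i\in S$, put

$$\beta_i(S,M)=\frac1{h_i}\mathsf H\big(a_{i1}\mid (a_{i'1})_{i'\in S,\,i'<i},\ G_{S,M}\big)\in[0,1].$$

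Conditioning on the last input shows that $\beta_i$ is nondecreasing in $M$. By the chain rule,

$$r(S,M)-r(S,M-1)=\sum_{i\in S}h_i\beta_i(S,M).\tag{4}$$

The following key lemma is proved in Appendix B.3.

**Lemma 2** (One more object). *Let $b\notin S$ and $2n\le M=O(n\ell)$. Let $g=A_Se_{a_b}$, computed from $M$ inputs. Uniformly in $S$, $b$ and $M$,*

$$\mathsf H(g\mid G_{S,M})\ge\min\Big(Mh_b,\ \ell\sum_{i\in S}t_{bi}\Big)+\ell\sum_{i\in S}t_{ib}\,\beta_i(S,M-n)-o(n\ell).$$

### B.1 PROOF OF THEOREM 1

Each entry of $G$ is binomial and has entropy at most $\frac12\log N+C$. Hence, for $N=O(n\ell)$,

$$\mathsf H(G\mid A_{[k]})\le(n^2-k^2)\ell/2+o(n^2\ell).\tag{5}$$

Taking $k=\#\{i:N_i^*>N\}$, where (3) is an equality, gives the upper bound.

For the lower bound, let $D=\sum_i(Nh_i-\ell d_i)_+$. Since $\mathsf H(G)=N\sum_ih_i-r([n],N)$, it suffices to show that $r([n],N)\le D+o(n^2\ell)$.

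We add objects and inputs together. Let $\lambda=\lceil N/n\rceil$ and $U=\lceil\sqrt{\log n}\rceil$. Start with no objects and $N_0$ inputs, where $N_0$ is uniform on $\{2n,3n,\dots,(U+1)n\}$. At each step, add $\lambda$ inputs and a uniformly random new object $b$.

Let $S$ be the $m$ objects present before a step, and let $M=N_0+\lambda(m+1)$. Then $M=mN/n+o(n\ell)$. We have $r(S\cup\{b\},M)-r(S,M)=Mh_b-\mathsf H(g\mid G_{S,M})$. By Lemma 2 and (4), the step therefore increases $r$ by at most

$$\begin{aligned}&\Big(Mh_b-\ell\sum_{i\in S}t_{bi}\Big)_++\sum_{i\in S}(\lambda h_i-\ell t_{ib})\,\beta_i(S,M-n)\\&\qquad+\lambda\sum_{i\in S}h_i\big[\beta_i(S,M)-\beta_i(S,M-n)\big]+o(n\ell).\end{aligned}$$

We bound the expectations of the three terms for $m\le n-\sqrt n$.

- The sum $\sum_{i\in S}t_{bi}$ differs from $md_b/n$ by $O(\sqrt n)$ in $L^1$. So the first term contributes $mD/n^2+o(n\ell)$.
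- For each $i$, $\mathbb E[t_{ib}\mid S]$ differs from $d_i/n$ by $O(n^{-1/4})$ in $L^1$. Since $\beta_i\in[0,1]$ does not depend on $b$, the second term contributes at most $mD/n^2+o(n\ell)$.
- The third term telescopes when averaged over $N_0$, and contributes $O(n\ell/U)$.

The last $\sqrt n$ steps contribute $O(n\ell)$ each. Summing over $m$ gives $\mathbb E\,r([n],N_0+\lambda n)\le D+o(n^2\ell)$. Since $r$ is nondecreasing in the number of inputs, the result follows. ∎

### B.2 PROOF OF COROLLARY 1

Write $T^c=[k]$, so that (3) is an equality at $k$. Let $\varphi(M)=\mathsf H(G_{[n],M}\mid A_{T^c})$. With $M$ inputs, the mutual information in the statement equals $\varphi(M)-\varphi(M-1)$. It is nonincreasing in $M$, by conditioning on an additional input.

If $N/(n\ell)\to\infty$, it is at most $\varphi(N)/N\le n^2\log(N+1)/N=o(n)$. Passing to subsequences, we may therefore assume that $N=O(n\ell)$. For $M=\lceil N/(1+\varepsilon)\rceil$, Theorem 1 gives

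$$\varphi(M)\ge\mathsf H(G_{[n],M})-M\sum_{i\le k}h_i=(n^2-k^2)\ell/2-o(n^2\ell).$$

By (5), the mutual information is at most $(\varphi(N)-\varphi(M))/(N-M)=o(n)$.

Now fix $\tau>0$. Suppose first that the list were independent of $(a_{ij})_{i\in T}$. By Hoeffding's inequality and a union bound over members and label permutations, it would beat the stated rate by $\tau$ with probability at most $e^{-2\tau^2|T|+o(n)}$. By data processing for relative entropy, the true probability is at most $(o(n)+\log2)/(2\tau^2|T|-o(n))$. This tends to zero because $|T|\ge\alpha n$. ∎

### B.3 PROOF OF LEMMA 2

**Lemma 3.** *Let $x\sim\pi_i^{\otimes s}$, let $\mathcal F$ be any discrete random variable, and let $\xi\sim\pi_b^{\otimes s}$ be independent of $(x,\mathcal F)$. As $s\to\infty$,*

$$\mathsf H(\langle e_x,e_\xi\rangle\mid\xi,\mathcal F)\ge\frac{\log s}2\Big(\frac{\mathsf H(x\mid\mathcal F)}{sh_i}-o(1)\Big).$$

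*Proof.* Given $\mathcal F$, call a point *isolated* if the ball of radius $s/\log s$ around it has conditional probability at most $1/s$. Let $\rho$ be the probability that $x$ is isolated.

These balls contain $e^{o(s)}$ points, so only $e^{o(s)}$ points are not isolated. Apply Gibbs' inequality against an equal mixture of $\pi_i^{\otimes s}$ and the uniform law on those points. Since $-\log\pi_i^{\otimes s}(x)=sh_i+O(\sqrt s)$ in $L^1$, this gives $\mathsf H(x\mid\mathcal F)\le\rho sh_i+o(s)$.

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal F$. By Jensen's inequality, the entropy in the lemma is at least

$$\mathbb E\big[-\log\mathbb P(\langle e_x-e_{x'},e_\xi\rangle=0\mid x,\mathcal F)\big].$$

For isolated $x$, (2) bounds this probability by $1/s+C\sqrt{\log s/s}$. The entropy is thus at least $(\rho-o(1))\frac12\log s$. ∎

*Proof of Lemma 2.* Write $y=a_b$ and $G=G_{S,M}$. Fix an integer $Q$, and put

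$$\theta_i=\lfloor Qt_{bi}\rfloor/Q,\qquad\Delta_i=n^{(1-\theta_i)/2},\qquad\tilde g_i=\lfloor g_i/\Delta_i\rfloor.$$

Then $\mathsf H(g\mid G)\ge\mathsf H(\tilde g\mid A_S)+\mathsf H(g\mid\tilde g,G,y)$. We bound the two terms separately.

**High-order digits.** Let $y'$ be an independent copy of $y$. By Jensen's inequality,

$$\mathsf H(\tilde g\mid A_S)\ge\mathbb E\big[-\log\mathbb P(\tilde g(y')=\tilde g(y)\mid y)\big].$$

The $y'$ within distance $n/\log n$ of $y$ have total mass at most $e^{O(n)}\pi_b^{\otimes M}(y)$. For any other $y'$, independence of the rows and (2) bound the collision probability by

$$\prod_{i\in S}C\Delta_i\sqrt{\log n/n}=\exp\Big(-\ell\sum_{i\in S}\theta_i+o(n\ell)\Big).$$

Therefore $\mathsf H(\tilde g\mid A_S)\ge\min(Mh_b,\ \ell\sum_{i\in S}\theta_i)-o(n\ell)$.

**Low-order digits.** By Lemma 1, $\theta_i$ is nonincreasing, so its level sets split $S$ into at most $Q+1$ consecutive layers. Apply the chain rule over these layers.

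Consider a layer $V$ with value $\theta<1$. Choose a block of $s=\lfloor n^{1-\theta}\rfloor$ inputs, and write $g=u+v$, where $v$ is the contribution of the block. For $i$ in $V$ or in a later layer, $v_i$ has standard deviation at most $\sqrt s\le\Delta_i$. Hence the integer $\tilde g_i-\lfloor(u_i+\mathbb Ev_i)/\Delta_i\rfloor$ has bounded first moment, and $\mathsf H(\tilde g_i\mid u)=O(1)$. In earlier layers, $\tilde g$ is a function of $g_{<V}$. Consequently,

$$\mathsf H(g_V\mid g_{<V},\tilde g,G,y)\ge\mathsf H(v_V\mid v_{<V},u,G,y)-O(n).\tag{6}$$

Let $x_i$ and $\xi$ be the restrictions of $a_i$ and $y$ to the block, so that $v_i=\langle e_{x_i},e_\xi\rangle$. Let $\mathcal F_i$ consist of $G$, $u$, the rest of $y$, and $x_{<i}=(x_{i'})_{i'\in S,\,i'<i}$. Then $\xi$ is independent of $(x_i,\mathcal F_i)$. The entropy on the right of (6) is at least $\sum_{i\in V}\mathsf H(v_i\mid\xi,\mathcal F_i)$.

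Expand $x_i$ entry by entry, conditioning each time on all other inputs of the block. Since $s\le n$, this gives

$$\mathsf H(x_i\mid G,x_{<i})\ge sh_i\,\beta_i(S,M-n).$$

Passing to $\mathcal F_i$ lowers these entropies by a total of at most $\mathsf H(u)=O(n\ell)=o(ns)$. By Lemma 3, the layer therefore contributes at least $(1-\theta)\ell\sum_{i\in V}\beta_i(S,M-n)-o(n\ell)$.

Since $1-\theta_i\ge t_{ib}$ and $\theta_i\ge t_{bi}-1/Q$, the lemma holds with an additional error $n\ell/Q$. As $Q$ is arbitrary, the proof is complete. ∎

## C PROOF OF THEOREM 2

### C.1 PROOF SKETCH

We set aside a small fraction of the objects, called fresh. On the others, Theorem 1 leaves $e^{o(nN)}$ candidates $B$. A candidate survives a fresh row $y$ only if $Ae_y=Be_{\phi(y)}$ for some row $\phi(y)$.

Suppose that this has probability $e^{-\kappa}$ with $\kappa=o(N)$. The map $\phi$ approximately preserves additive relations, and we show that this forces $B$ to be close to a relabeling of $A$. Only $e^{o(n\kappa)}$ candidates are that close, so the fresh rows eliminate all of them when $\kappa\ge n^{0.1}$. Smaller values of $\kappa$ are handled by linear algebra.

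### C.2 DETAILED PROOF OF THEOREM 2

**Reductions.** If $S$ is nonempty, it equals $[k]$, where $k\ge\alpha n$ is a break point or $k=n$. Restricting the model to $S$ changes its thresholds by a factor $1+o(1)$. After halving $\varepsilon$, we may thus assume that $S=[n]$. The decoder can add simulated inputs and remove them afterwards, with its randomness fixed by averaging. So we may also assume that $N=\lfloor(1-\varepsilon)N_n^*\rfloor$.

Let $F$ consist of $\lfloor n\min(\varepsilon/4,\alpha/2)\rfloor$ objects of the same type as object 1. Put $O=[n]\setminus F$ and $m=|O|$. By (1), all thresholds of the model on $O$ exceed $N$. Theorem 1 and Lemma 1 give

$$\mathsf H(A_O\mid G(A_O))=o(nN),\qquad N\max(2h_1,h_n)\le(1-\varepsilon/2)m\ell.\tag{7}$$

Let $\mathcal T_i=\{y:\pi_i^{\otimes N}(y)\ge e^{-Nh_i-N^{2/3}}\}$, so that $|\mathcal T_i|\le e^{Nh_i+o(N)}$. Write $\pi=\pi_1^{\otimes N}$ and $\mathcal T=\mathcal T_1$. Write $A\sim B$ if two ensembles differ only by reordering the inputs and permuting labels within inputs.

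A family of vectors is *dissociated* if its subset sums are distinct. Its *dimension*, $\dim$, is the largest size of a dissociated subfamily. The *residual family* of two ensembles is

$$V(A,B)=\big(A(e_{j,a}-e_{j,1})-B(e_{j,a}-e_{j,1})\big)_{j\in[N],\ 2\le a\le K}.$$

**Generic ensembles.** Fix a small $\eta>0$ and a large $C_*$. Put $k(d)=\lceil C_*d\log(eN/d)/\log n\rceil$, and fix $\delta>0$ so small that $k(\delta N)\le m$. Call $I\subseteq O$ *large* if $|I|\ge(1-\eta)m$. Let $\zeta\to0$ sufficiently slowly. An ensemble $A$ on $O$ is *generic* if it has the following properties.

- **(G1)** Let $n^{0.1}\le d\le\delta N$, and let $Q$ consist of at least $k(d)$ consecutive objects of $O$. If $w$ is balanced with entries in $[-4,4]$ and $1\le|w|\le d$, then $Aw$ is nonzero at more than $\eta|Q|$ objects of $Q$.
- **(G2)** For every vector $v$, the set of $y$ for which some $y'\in\mathcal T$ satisfies $\mathrm{dist}(y,y')>\delta N/2$ and $A(e_{y'}-e_y)=v$ has $\pi$-measure at most $e^{-cN}$.
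- **(G3)** For every $i\in O$ and every large $I\not\ni i$, the row $a_i$ is the unique $y\in\mathcal T_i$ with $A_Ie_y=A_Ie_{a_i}$.
- **(G4)** On every large $I$, the following hold. Any two inputs display all $K^2$ pairs of labels. In each input, the true label is strictly the most frequent one on each type with $p_i<1$. Every $0/1$ vector $A_Iw$ with $w$ real and $|w|\le n^{1/4}$ is a function of the labels of one input.
- **(G5)** For every integer $\Lambda\in[n^{0.1},N]$ and every $B$ such that $V(A,B)$ has at most $e^\Lambda$ subset sums, $A$ and $B$ differ in at most $Cn\Lambda\log(eN/\Lambda)$ entries.
- **(G6)** The conditional probability of $A$ given $G(A)$ is at least $e^{-\zeta nN}$.

A row $y\in\mathcal T$ is *admissible* for $A$ if no other member of $\mathcal T$ has the same value of $Ae_y$, and $|\log\pi(y)-\psi(Ae_y)|\le\log^3n$. Here $\psi$ is a fixed function constructed in Appendix C.3. An ensemble on $[n]$ is *good* if $A_O$ is generic, its fresh rows are admissible for $A_O$, and (G3) also holds for $i\in F$.

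**Lemma 4.** *The random ensemble is good with probability $1-o(1)$.*

For ensembles $A,B$ on $O$, let $\mathcal Y(A,B)$ be the set of $y$ admissible for $A$ such that $Ae_y=Be_{\phi(y)}$ for some $\phi(y)$ admissible for $B$.

**Lemma 5** (Rigidity). *Let $A,B$ be generic, $n^{0.1}\le\kappa\le2\sqrt\zeta N$, and $L=\log(N/\kappa)$. If $\pi(\mathcal Y(A,B))\ge e^{-\kappa}$, then some $B'\sim B$ has $\dim V(A,B')=O(\kappa L^{10})$ and differs from $A$ in $O(n\kappa L^{12})$ entries.*

Uniformly in this range, $L\to\infty$ and $\kappa L^C=o(N)$ for each fixed $C$.

The decoder outputs the partitions of any good ensemble with the observed $G$. We show that, with probability $1-o(1)$, all such ensembles are equivalent to the true one.

Condition on the true rows in $O$, assume that they are generic, and call them $A$. A *candidate* is a generic $B$ with $G(B)=G(A)$. Put $\kappa(B)=-\log\pi(\mathcal Y(A,B))$. If $B$ extends to a good ensemble with the observed matrix, then every true fresh row lies in $\mathcal Y(A,B)$. This has probability $e^{-\kappa(B)|F|}$.

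**Counting candidates.** Suppose that $\kappa(B)\le\kappa$, with $\kappa$ as in Lemma 5, and put $d=\kappa L^{13}$. There are $A'\sim A$ and a set $I$ of $m-o(n)$ objects such that $\mathrm{dist}(b_i,a_i')\le d$ for $i\in I$. Some set $Q$ of $k(2d)$ consecutive objects has $|Q\setminus I|\le\eta|Q|$.

The data $(A',I,Q,B_{Q\cap I})$ determine $B$. Indeed, suppose that a candidate $\tilde B$ has the same data. For $i\in I$, the weight $w=e_{b_i}-e_{\tilde b_i}$ has $|w|\le2d$, and $Bw$ vanishes on $Q\cap I$. By (G1), $w=0$. The remaining rows agree by (G3).

There are $O(\kappa L^{14}/\log n)$ rows in $Q$, each with $e^{O(\kappa L^{14})}$ possibilities. So the number of candidates with $\kappa(B)\le\kappa$ is at most

$$\exp\big(O(N\log N+\kappa^2L^{28}/\log n)\big)=e^{o(n\kappa)}.$$

By (G6), there are at most $e^{\zeta nN}$ candidates in all. The probability that some candidate with $\kappa(B)>n^{0.1}$ extends is therefore at most

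$$e^{\zeta nN-\sqrt\zeta N|F|}+\sum_{\kappa=\lceil n^{0.1}\rceil}^{\lceil\sqrt\zeta N\rceil}e^{o(n\kappa)-(\kappa-1)|F|}=o(1).$$

**The remaining candidates.** Let $\kappa(B)\le\kappa=n^{0.1}$, and take $B'$, $d$ and $I$ as above. Linearly independent vectors are dissociated, so the matrix with columns $V(A,B')$ has rank $O(\kappa L^{10})$. Each of its rows in $I$ involves at most $d$ inputs. Hence $A_I$ and $B'_I$ differ only on a set $J$ of $O(\kappa^2L^{23})\le n^{1/4}$ inputs.

On $I\times I$, the two sums of association matrices over $J$ coincide. The range of such a sum is the span of its cluster indicators. By (G4), every cluster of an input of $B'_I$ is thus a union of clusters of one input of $A_I$.

Again by (G4), each input of $B'_I$ has $K$ nonempty clusters, and clusters from different inputs of $A_I$ intersect. So each input partition of $B'_I$ is an input partition of $A_I$. These $N$ partitions are distinct, and therefore $B_I\sim A_I$.

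By the frequency condition in (G4), the relabelings in this equivalence fix $z_i^*$ whenever $p_i<1$. They therefore preserve every $\mathcal T_i$. Apply the equivalence to a good extension of $B$ with the observed matrix. By (G3), all its remaining rows, including those in $F$, become the true ones. ∎

### C.3 PROOF OF LEMMA 4

**(G1).** There are at most $(CN/s)^s$ relevant weights with $|w|=s$. By (2), for small $\eta$, each fails on a given $Q$ with probability at most $(s+1)^{-c|Q|}$. For large $C_*$,

$$s\log(CN/s)\le\tfrac c2\,k(d)\log(s+1)\qquad\text{for all }s\le d.$$

For $s\ge n^{0.05}$, this follows because the left side increases with $s$. For smaller $s$, the left side is at most $n^{0.06}$. A union bound completes the proof.

**(G2).** Call $(y_1,y_2)$ *ambiguous* if, for some $y_1',y_2'\in\mathcal T$, the weight $w=e_{y_1'}-e_{y_1}-e_{y_2'}+e_{y_2}$ has $|w|>\delta N$ and $Aw=0$. By (2) and (7), a fixed pair is ambiguous with probability at most $|\mathcal T|^2(C/\sqrt N)^m\le e^{-2cN}$. With high probability, the ambiguous pairs thus have $\pi^{\otimes2}$-measure at most $e^{-cN}$.

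Fix $v$, and choose a partner $y'$ for each $y$ in the set in (G2). If two members form an unambiguous pair, (G1) gives $e_{y_1'}-e_{y_1}=e_{y_2'}-e_{y_2}$. Given $y_1$, this prescribes more than $\delta N/2$ coordinates of $y_2$. So the squared measure of the set is at most $e^{-cN}+(1-q)^{\delta N/2}$.

**(G3), for all $i\in[n]$.** Every $a_i$ lies in $\mathcal T_i$ by Hoeffding's inequality. Competitors within distance $\delta N$ are excluded by (G1) with $Q=O$. The expected number of other competitors is at most $n2^n\max_i|\mathcal T_i|(C/\sqrt N)^{(1-\eta)m}$. By (7), this is $o(1)$ for $\eta<\varepsilon/4$.

**(G4).** The first two claims follow from Chernoff bounds when $\eta$ is small. The third is a simple variant of Odlyzko's theorem [10].

Fix a set $J$ of at most $n^{1/4}$ inputs. For $w$ supported on $J$, the vector $A_Iw$ is determined by its values on at most $K|J|$ spanning rows. There are $e^{O(n^{1/4}\log n)}$ choices of $J$, of these row indices, and of $0/1$ values on them. Condition on these rows, and fix one solution $w$, if there is any.

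If $w_j$ is nonconstant for at most one $j$, the claim holds. Otherwise, two such terms have a sum taking at least three values. Every other row then gives a value in $\{0,1\}$ with probability at most $1-q^2$, independently. For small $\eta$, a union bound over large $I$ leaves probability $e^{-cn}$, which suffices.

**(G5).** We count the ordered families of $N(K-1)$ vectors in $\{-2,\dots,2\}^m$ with at most $e^\Lambda$ subset sums. Reveal the vectors in order, and let $\Sigma$ be the current set of subset sums. Call $v\in\{-2,\dots,2\}^m$ *popular* if $|\Sigma\cap(\Sigma+v)|\ge|\Sigma|/2$. An unpopular vector multiplies $|\Sigma|$ by at least $3/2$, so this happens at most $3\Lambda$ times.

Let $k$ be maximal such that some $2^k$ popular vectors restrict, on some $k$ coordinates, to a product of two-point sets. By [11], there are at most $\sum_{i\le k}\binom mi10^i$ popular vectors.

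Let $P$ be convolution with the uniform law on those $2^k$ vectors. Then $\langle1_\Sigma,P1_\Sigma\rangle\ge|\Sigma|/2$. By Cauchy–Schwarz, and Jensen's inequality for the spectral measure of $P^*P$,

$$4^{-k}|\Sigma|\le\langle1_\Sigma,(P^*P)^k1_\Sigma\rangle\le|\Sigma|^2k^{-k/2}.$$

For the last inequality, the $k$ selected coordinates of the corresponding random walk are independent, and each has largest atom $\binom{2k}k4^{-k}\le k^{-1/2}$. It follows that $k=O(\Lambda/\log n)$. The number of families is therefore at most

$$2^{KN}\,5^{3\Lambda m}\exp\Big(CN\frac\Lambda{\log n}\log\frac{eN}\Lambda\Big)\le\exp\Big(C'n\Lambda\log\frac{eN}\Lambda\Big).$$

The family $V(A,B)$ determines the difference of the one-hot encodings of $a_{ij}$ and $b_{ij}$, because that difference sums to zero. Hence it determines where $A$ and $B$ differ, and the entries of $A$ there. A fixed family with $x$ such positions is compatible with $A$ with probability at most $(1-q)^x$. A union bound proves (G5).

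**(G6).** This follows from (7) and Markov's inequality.

**Admissibility.** Uniqueness follows from (G3). If $p_1=1$, let $\psi$ be the constant $-N\log K$. Otherwise, $\log\pi(y)$ is an affine function, with bounded slope, of $\nu(y)=\#\{j:y_j=z_1^*\}$.

Given a fresh row $y$, average the entries of $A_Oe_y$ over the objects of its type. This average has mean $Np_1/K+(1-p_1)\nu(y)$. By Hoeffding's inequality, it is within $\log^2n$ of its mean except with probability $e^{-c\log^3n}$. Solving for $\nu(y)$ defines the required $\psi$. ∎

### C.4 AUXILIARY LEMMAS

The first lemma uses the exchange argument of Eisenbrand and Shmonin [12].

**Lemma 6.** *Let $1\le R\le t$ be integers. A family of $t$ vectors of dimension at most $R$ has at most $(4t/R)^{2R}$ subset sums. Consequently, $\dim(v_u-v_u')_u\le C(\dim(v_u)_u+\dim(v_u')_u)$.*

*Proof.* Represent a subset sum as $\sum_ux_uv_u$ with nonnegative integers $x_u$, minimizing first $\sum_ux_u$ and then $x$ lexicographically. Then $\sum_ux_u\le t$.

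If distinct subsets $P,Q$ of the support had equal sums, one of $x\pm(1_P-1_Q)$ would be a smaller representation. So the support has size at most $R$. There are at most $\binom tR\binom{t+R}R\le(4t/R)^{2R}$ such $x$.

For the second claim, suppose that $t$ of the differences are dissociated, and let $R$ be the larger of the two dimensions. We may assume that $1\le R\le t$. Then $2^t\le(4t/R)^{4R}$, so $t\le CR$. ∎

A *crossover quadruple* consists of independent samples $y_1,y_2$ from a product measure, together with the pair $y_3,y_4$ obtained by swapping each of their coordinates independently with probability $\frac12$. It satisfies $e_{y_1}+e_{y_2}=e_{y_3}+e_{y_4}$. The next lemma is a form of the Friedgut–Kalai–Naor theorem [13].

**Lemma 7.** *Give $[K]^J$ a product measure with all masses at least $q$, and let $\Phi:[K]^J\to[K]$. Let $\tau$ be the probability that the multisets $\{\Phi(y_1),\Phi(y_2)\}$ and $\{\Phi(y_3),\Phi(y_4)\}$ differ. Then $\Phi$ equals a function of at most one coordinate, except with probability $C\tau$.*

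*Proof.* We may assume that $\tau$ is small. We use the Efron–Stein decomposition. By hypercontractivity, the $L^1$, $L^2$ and $L^4$ norms of functions of degree at most two are comparable, with constants depending on $q$ [14, Chapter 10].

Let $f$ be the indicator of $\Phi=a$ or of its complement, chosen so that $\mu=\mathbb Ef\le\frac12$. Let $g=\mu+\sum_jg_j$ be its part of degree at most one. The identity

$$\mathbb E\big(f(y_1)+f(y_2)-f(y_3)-f(y_4)\big)^2=\sum_{\emptyset\ne P\subseteq J}(4-2^{3-|P|})\|f_P\|_2^2$$

gives $\|f-g\|_2^2\le2\tau$. Also $\|g\|_2^2=\mathbb Efg\le\mu^{3/4}\|g\|_4$, so $\|g\|_2^2\le C\mu^{3/2}$. If $\mu$ is below a small constant, it follows that $\mu\le4\tau$.

Otherwise $\sum_j\|g_j\|_2^2\ge c$. From $g^2-g=(g-f)(g+f-1)$, we get $\|g^2-g\|_2\le C\|g^2-g\|_1\le C\sqrt\tau$. Taking the part of degree two gives $\sum_{j\ne j'}\|g_j\|_2^2\|g_{j'}\|_2^2\le C\tau$. Thus one coordinate carries all but $C\tau$ of the variance.

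In both cases, rounding shows that the indicator of $\Phi=a$ is $C\tau$-close to a Boolean function of at most one coordinate. Two nonconstant approximants on different coordinates would both equal 1 with probability at least $q^2$. This is impossible for small $\tau$, so all labels use the same coordinate. ∎

### C.5 DETAILED PROOF OF LEMMA 5

Write $\mathcal Y=\mathcal Y(A,B)$ and $R=\lceil\kappa L^{10}\rceil$. By admissibility, $\phi:\mathcal Y\to\mathcal T$ is injective and

$$\pi(y)\le e^\kappa\,\pi(\phi(y)).\tag{8}$$

A map $f:[K]^J\to[K]^N$ is *simple* if each output coordinate depends on at most one input coordinate. We say that this input *feeds* that output. Let $D^f_{j,a}$ be the change in $e_{f(y)}$ when $y_j$ changes from $1$ to $a$. Define

$$v^f_{j,a}=A(e_{j,a}-e_{j,1})-BD^f_{j,a},\qquad\mathrm{rk}_Jf=\dim(v^f_{j,a})_{j\in J,\,a\in[K]}.$$

This rank is monotone and subadditive in $J$, and is at most $K|J|$. Two simple maps *agree at $j$* if their $D_{j,a}$ coincide for all $a$. We construct simple maps of small rank on small sets of inputs, and then glue them together.

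**Step 1: maps of small rank nearly agree.** *If $f$ and $f'$ feed $O(R)$ outputs from $J$, they disagree at no more than $C_1(\mathrm{rk}_Jf+\mathrm{rk}_Jf')$ inputs of $J$, for an absolute constant $C_1\ge1$.*

For each disagreeing $j$, choose a nonzero $w_j=D^f_{j,a}-D^{f'}_{j,a}$ and an output in its support. Each output lies in at most two of these supports. Select each $j$ with probability $\frac12$, and retain it if no other selected weight uses its chosen output. For some selection, at least a quarter are retained.

Every nontrivial $\{-1,0,1\}$-combination of the retained weights is nonzero, balanced, bounded by 2, and supported on $O(R)=o(N)$ outputs. By (G1), the retained vectors $Bw_j=v^{f'}_{j,a}-v^f_{j,a}$ are dissociated. Lemma 6 proves the claim.

**Step 2: local maps exist.** *If $|J|=O(R)$, there is a simple map $f$ on $J$ that feeds $O(R)$ outputs and has $\mathrm{rk}_Jf=o(R)$.*

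By enlarging $J$ and restricting afterwards, assume that $t=|J|\ge R$. Let $\mathcal V$ be the set of $Aw$, where $w$ is balanced, supported on $J$, bounded by 2, and $|w|\le4t/L^3$. Then $|\mathcal V|=e^{o(t/L^2)}$.

Let $\mathcal W$ be the set of balanced $w$, bounded by 2, with $t/L^2\le|w|\le\delta N/2$ and $Bw\in\mathcal V$. By (G1), $|\mathcal W|\le|\mathcal V|$. For a large constant $C_2$, call $x\in\mathcal T$ *bad* if either of the following holds.

- (i) For some $w\in\mathcal W$, $\langle w,e_x\rangle$ differs from its $\pi$-mean by at least $\|w\|_2^2/4$.
- (ii) Some $x'\in\mathcal T$ with $\mathrm{dist}(x,x')>C_2t$ has $B(e_{x'}-e_x)=A(e_{y'}-e_y)$, for some $y,y'$ that agree outside $J$.

By Hoeffding's inequality, (i) has measure at most $2|\mathcal W|e^{-t/(16L^2)}$. In (ii), the right side takes at most $K^{2t}$ values. For each value, (G2) handles distances above $\delta N/2$. At smaller distances, (G1) determines $e_{x'}-e_x$, which prescribes more than $C_2t$ coordinates of $x$. So (ii) has measure at most $K^{2t}(e^{-cN}+(1-q)^{C_2t})$. Altogether, the bad set has measure at most $e^{-3\kappa}$.

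Delete from $\mathcal Y$ every $y$ for which $\phi(y)$ is bad. By (8), measure at least $e^{-\kappa}/2$ remains. Fix the coordinates outside $J$ so that the remaining set $\mathcal Y_0$ in this copy of $[K]^J$ has measure at least $e^{-\kappa}/2$. We work in this copy for the rest of the step.

Let $\hat y$ be a nearest point to $y$ in $\mathcal Y_0$, and put $\Phi(y)=\phi(\hat y)$. The bounded differences inequality gives $\mathbb P(\mathcal Y_0)\,\mathbb P(\mathrm{dist}(y,\hat y)>u)\le e^{-u^2/t}$. Hence

$$\mathbb P\big(\mathrm{dist}(y,\hat y)>t/L^3\big)\le2e^{\kappa-t/L^6}\le L^{-2}.\tag{9}$$

By (ii), any two values of $\Phi$ are within distance $C_2t$.

For a crossover quadruple, let $w=e_{\Phi(y_1)}+e_{\Phi(y_2)}-e_{\Phi(y_3)}-e_{\Phi(y_4)}$, so that $|w|\le2C_2t$. If all four points are within $t/L^3$ of $\mathcal Y_0$, then $Bw\in\mathcal V$. In that case $|w|<t/L^2$. Otherwise $w\in\mathcal W$, and the failure of (i) at the four values of $\Phi$ would give $\langle w,w\rangle<\|w\|_2^2$. With (9), this shows that $\mathbb E|w|=O(t/L^2)$.

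Applying Lemma 7 to each output gives a simple map $f$ with

$$\mathbb E\,\mathrm{dist}(\Phi(y),f(y))=O(t/L^2).$$

Each nonconstant output contributes at least $q^2$ to $\mathbb E\,\mathrm{dist}(f(y_1),f(y_2))=O(t)$. Thus $f$ feeds $O(t)$ outputs.

To bound the rank, note that $\sum_{j\in J}v^f_{j,y_j}$ differs by a constant vector from

$$Ae_y-Be_{f(y)}=A(e_y-e_{\hat y})+B(e_{\Phi(y)}-e_{f(y)}).$$

With probability at least $\frac12$, both weights on the right have support of size $O(t/L^2)$. There are $e^{O(t/L)}$ such pairs of weights. So the sum has an atom of mass $e^{-O(t/L)}$.

On the other hand, there is a dissociated family $(v^f_{j,a_j})$ of at least $\mathrm{rk}_Jf/K$ vectors with distinct $j$. For these $j$, reveal whether $y_j\in\{1,a_j\}$, and reveal its value if not. Reveal all other coordinates. The sum now determines $y$. Averaging over what was revealed, every atom has mass at most $(1-q)^{\mathrm{rk}_Jf/K}$. Hence $\mathrm{rk}_Jf=O(t/L)=o(R)$.

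**Step 3: gluing.** *There is a simple map on $[N]$ of rank at most $R$.*

We add inputs one at a time. We maintain a simple map of rank at most $R/2$ in which every input feeds at most $W$ outputs, for a constant $W$ chosen below. Adding an input that feeds nothing gives a map $f$ on a set $I$ with $\mathrm{rk}_If\le R$. It remains to restore the bound $R/2$.

Put $\gamma=1/(8KC_1)$, $R_1=\lceil\gamma R\rceil$ and $U=\lceil3KC_1/\gamma\rceil$. Greedily choose disjoint sets $J_u\subseteq I$ with $|J_u|\le R_1\le\mathrm{rk}_{J_u}f$. Stop when no further set exists or when $U$ sets have been chosen. Let $J$ be their union, and let $f'$ be the map on $J$ from Step 2. It feeds at most $C_3R$ outputs, where $C_3$ does not depend on $W$. Set $W=C_3/\gamma$.

By Step 1, $f$ and $f'$ disagree at no more than $2C_1R$ inputs of $J$. By subadditivity, they disagree at no fewer than $(R_1-o(R))/K$ inputs of each $J_u$. So fewer than $U$ sets were chosen, and therefore $\mathrm{rk}_{I\setminus J}f<R_1$.

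We would like to use $f'$ on $J$ and $f$ elsewhere, but an output might then be fed twice. Let $J'$ consist of the inputs in $I\setminus J$ that feed, under $f$, an output also fed under $f'$. Then $|J'|\le C_3R$. Let $f''$ be the map on $J\cup J'$ from Step 2. Let $E$ consist of:

- the inputs of $J$ where $f'$ and $f''$ disagree, of which there are $o(R)$ by Step 1;
- the inputs of $J'$ where $f$ and $f''$ disagree, of which there are at most $C_1R_1+o(R)$ by Step 1;
- the inputs of $J$ feeding more than $W$ outputs under $f'$, of which there are at most $\gamma R$.

Use $f'$ on $J\setminus E$ and $f$ on $I\setminus(J\cup E)$, and let the inputs in $E$ feed nothing. No output is fed twice, since it would also be fed twice under $f''$. The new rank is at most

$$o(R)+R_1+K|E|\le(3/8+o(1))R\le R/2.$$

**Step 4: from a simple map to a relabeling.** Let $f$ be the map from Step 3. Call $j$ *lossy* if $D^f_{j,a}=D^f_{j,a'}$ for some $a\ne a'$. In that case,

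$$v^f_{j,a}-v^f_{j,a'}=A(e_{j,a}-e_{j,a'}).$$

By (G1), any collection of at most $\delta N$ such vectors with distinct $j$ is dissociated. By Lemma 6, only $O(R)$ inputs are lossy.

Every other input feeds at least one of the $N$ outputs. Hence all but $O(R)$ inputs feed exactly one output, through a bijection of $[K]$. Match the remaining inputs to the remaining outputs arbitrarily, again through bijections. This gives a simple map $\sigma$ of rank $O(R)$ that only reorders coordinates and permutes labels.

Define $B'\sim B$ by $B'e_y=Be_{\sigma(y)}$. Then $\dim V(A,B')=O(R)$. By Lemma 6, this family has $e^{O(RL)}$ subset sums. By (G5), $A$ and $B'$ differ in $O(nRL^2)=O(n\kappa L^{12})$ entries. ∎
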